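# How Common Must the Random Seed Be? Learning Coarse Correlated Equilibria with Locally Shared Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

V-learning finds an approximate coarse correlated equilibrium (CCE) of a general-sum Markov game without an exponential dependence on the number of agents. Its training is decentralized, but its output is executed with one random seed that all agents must read. We ask what remains possible when the agents occupy the $n$ sites of a network and each seed reaches only some of the sites. For every network and every pattern of seed sharing, the answer is governed by one number $\delta$. This is the smallest bound on the probability of cutting an edge that can be achieved by a random partition whose parts each share a seed. A variant of V-learning finds an $(\epsilon+4HD\delta)$-CCE in $\widetilde O(H^6SA/\epsilon^3)$ episodes, where $H$ is the horizon, $D$ the maximum degree, $S$ the number of states, and $A$ the largest number of actions. Conversely, at an accuracy of order $\delta/\log n$, every algorithm needs a number of episodes that is exponential in the number of agents per site. For example, accuracy $\epsilon$ requires seeds that reach $\widetilde\Theta(\epsilon^{-2})$ sites of a square grid, and all but an $\widetilde O(\epsilon)$ fraction of the sites of an expander.

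## 1 Introduction

A basic obstacle in multi-agent reinforcement learning is that the number of joint actions grows exponentially with the number of agents. Mao and Başar (2021), Song et al. (2021), and Jin et al. (2021) showed that this obstacle can be avoided if the goal is a coarse correlated equilibrium. In their V-learning algorithms, each agent learns from the states and from its own actions and rewards. It does not need to know that other agents exist.

One step of these algorithms still involves everybody. To execute the equilibrium, the agents repeat their behavior from randomly chosen training episodes, and they must all choose the same episodes. Mao and Başar arrange this with a *common random seed*. In a large system, that seed may be the only object shared by agents who are far apart and never affect one another.

Two extreme cases are understood. With a seed common to all agents, a CCE can be learned efficiently. With no shared randomness, the agents in a one-step game must play a Nash equilibrium, and finding one takes exponentially many samples (Babichenko, 2016; Rubinstein, 2016). This paper concerns the cases in between. Is it enough for each agent to share seeds with the agents it interacts with? If not, how far must a seed reach?

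Each direction has its own difficulty. For an algorithm, regions that use different seeds repeat different episodes but face the same state, so a region can be led to states that its chosen episodes never saw. For a lower bound, it is not enough to show that neighbors sometimes fail to coordinate. A CCE does not require coordination, and an equilibrium that needs no shared seed always exists. We have to show that *every* CCE which the available seeds can implement is hard to find.

**Contributions.** 1) We associate a number $\delta$, the *defect*, with any network and any pattern of seed sharing. We give a variant of V-learning that trains without shared randomness, uses only the available seeds for execution, and has equilibrium gap at most $\epsilon+4HD\delta$. 2) We show that a gap of order $\delta/\log n$ requires exponentially many episodes, even for centralized algorithms, and that the corresponding computational problem is PPAD-hard. For bounded horizon and degree, this determines the best efficiently attainable accuracy up to one logarithmic factor, for every network and every pattern. In particular, on a connected network, arbitrarily accurate equilibria can be learned efficiently only if some seed reaches every site. 3) We apply the result to grids, trees, and expanders, whose requirements turn out to be very different.

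**Outline.** Section 2 reviews earlier work, and Section 3 defines the model and the defect. Section 4 describes the algorithm. Section 5 proves the upper and lower bounds, apart from one statement about random variables on a network, which is proved in Section 6. Section 7 concludes.

## 2 Related Work

V-learning and the replay of earlier episodes originate in the work of Bai et al. (2020) on zero-sum games. The general-sum versions cited above all use a common seed, and Jin et al. (2021) note that it must be broadcast before execution. The algorithm of Daskalakis et al. (2023) for Markov CCE also uses random bits common to all agents. Our training procedure is the stage-based V-learning of Mao et al. (2022), with stages of fixed length. Tian et al. (2021) shortened the averaging window of V-learning for a different purpose.

Other restrictions on the correlation device have been studied. Foster et al. (2023) prove hardness for mixtures of few product policies, which limits the *length* of a common seed. Anagnostides et al. (2026) study devices that reveal an entire policy to each agent in advance, which changes what a deviating agent *knows*. In both cases one device correlates all the agents. We leave the length unrestricted and limit whom each seed reaches.

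Partially shared randomness appears in the work of Brice et al. (2026) on a team playing against an adversary. The closest work to ours is that of Hutchcroft et al. (2026). They give a geometric characterization of the networks on which local communication permits nearly *efficient* play of a pure coordination game. The principle that local agreement corresponds to cutting a network into small pieces is present there. We ask instead whether *any* CCE of a general game can be found. Our Lemma 5 is an entropy form of that principle, in the spirit of the inequalities of Steudel and Ay (2015).

We also use correlated sampling (Kleinberg and Tardos, 2002; Holenstein, 2007) and recursive removal of sparse cuts (Kannan et al., 2004). Random partitions into small parts are studied under the name of fractional fragility by Dvořák (2016). Embedding a hard fixed-point problem in a game follows Babichenko (2016) and Rubinstein (2016). What appears to be new is the characterization itself, together with the game that turns the CCE inequalities into agreement across a network.

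## 3 Preliminaries

We use the episodic model of Mao and Başar (2021). There are $N$ agents, $H$ steps, $S$ states, and at most $A$ actions per agent. Each episode starts in a fixed state $s_1$. If the joint action at step $h$ in state $s$ is $a$, agent $i$ receives $r_h^i(s,a)\in[0,1]$ and the next state has law $P_h(\cdot\mid s,a)$. We write $P_hV(s,a)$ for the expectation of $V$ under this law. An agent observes the states and its own actions and rewards.

Each agent is located at a vertex, or *site*, of a graph $G$ with $n$ vertices and maximum degree $D$. A site may hold many agents. The *neighborhood* of a site consists of that site and the sites adjacent to it.

**Definition 1** (Game on a network). A Markov game is a *game on $G$* if the following hold.

1. Each agent's reward depends only on the state and the actions in the neighborhood of its site.
2. The transitions depend only on the state and the actions at a set of mutually adjacent sites, called the *controlling sites*.

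Controlling sites are adjacent because they interact through the state. Every Markov game is a game on the complete graph.

A *seed pattern* is a family $\mathcal C$ of sets of sites, called *audiences*, that together cover all sites. Each $C\in\mathcal C$ has a seed $\omega_C$, which is read by the agents at the sites of $C$. The seeds are independent and may be arbitrarily long, so they can also supply private randomness. In a *$\mathcal C$-policy*, each agent's action is a function of its observations and the seeds it reads.

**Definition 2** (Approximate CCE). The *gap* of agent $i$ under a $\mathcal C$-policy is the largest increase in expected total reward that it can obtain by switching to another policy. That policy may depend on the agent's whole history, but not on the seeds. A $\mathcal C$-policy is an *$\epsilon$-CCE* if every gap is at most $\epsilon$.

Call an accuracy $\epsilon$ *attainable* if some algorithm, in every game on $G$ with horizon $H$, uses $\mathrm{poly}(N,S,A)$ episodes and with probability at least $2/3$ outputs a $\mathcal C$-policy that is an $\epsilon$-CCE. Let $\epsilon^\star=\epsilon^\star(G,\mathcal C,H)$ be the infimum of the attainable accuracies. We will compare $\epsilon^\star$ with a quantity that does not mention games.

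**Definition 3** (Defect). A partition of the sites is *admissible* if each part is contained in some audience. It *cuts* an edge whose endpoints lie in different parts. The *defect* is
$$\delta=\delta(G,\mathcal C)=\min\ \max_{e}\ \mathbb P(e\text{ is cut}),$$
where the minimum is over probability distributions on admissible partitions.

As an example, take three mutually adjacent sites and give each pair a seed. Every admissible partition cuts at least two edges, and $\delta=2/3$. On a cycle whose audiences are the arcs of $m<n$ sites, with $m$ dividing $n$, a randomly rotated partition into arcs is optimal and $\delta=1/m$.

The defect is zero exactly when each connected component lies in an audience. Otherwise every admissible partition cuts an edge of a fixed spanning forest, so
$$\delta\ge 1/n.\tag{1}$$

## 4 V-Learning with Local Seeds

The algorithm has a training phase, which does not depend on $G$ or $\mathcal C$, and an execution phase. Fix a number of episodes $K$, a block length $\ell\le K$, and a failure probability $p$. Set
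$$\iota=\log(2NSAHK/p),\qquad \beta=c_0H\iota\sqrt{A/\ell},$$
where $c_0$ is a large absolute constant.

The episodes that visit a pair $(h,s)$ are divided into consecutive *blocks* of $\ell$ episodes. Since the states are public, all agents know the blocks. The bandit subroutine is the stabilized online mirror descent of Mao and Başar (2021, Algorithm 4) with unit weights.

> **Algorithm 1: Training, for one agent.**
> Initialize $V_h(s)\gets H-h+1$ for all $h\in[H+1]$ and all $s$. At step $h$ of an episode, in state $s$:
> 1. If a block of $(h,s)$ is beginning, start a fresh copy of the bandit subroutine for $(h,s)$.
> 2. Draw an action from the subroutine and record it. Observe the reward $r$ and the next state $s'$.
> 3. Set $y=r+V_{h+1}(s')$ and return the loss $1-y/H$ to the subroutine.
> 4. If the block is now complete, set $V_h(s)\gets\min\{H-h+1,\ \bar y+\beta\}$, where $\bar y$ is the average of $y$ over the block.

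For execution we would like to draw a partition from the optimal distribution in Definition 3 and give each part its own seed. That draw would itself need a common seed, so we imitate it by correlated sampling.

For every set $F$ that occurs as a part with probability $\rho_F>0$, take an exponential *clock* $T_F$ of rate $\rho_F$ and uniform variables $z_{F,0},\dots,z_{F,H}$, all independent. Store them in the seed of an audience containing $F$.

> **Algorithm 2: Execution, for an agent at site $v$.**
> 1. Among the sets containing $v$, select the set $F$ with the smallest clock.
> 2. Use $z_{F,0}$ to draw a pointer $k$ uniformly from $[K]$.
> 3. At step $h$, in state $s$, let $B$ be the last block of $(h,s)$ completed before episode $k$. If there is none, say that the replay is *lost*, and let $B$ be the first block of $(h,s)$.
> 4. If $B$ was completed during training, use $z_{F,h}$ to draw a new pointer $k$ uniformly from $B$, and repeat the action recorded at step $h$ of episode $k$. Otherwise play a fixed action. Return to line 3 for the next step.

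This is a $\mathcal C$-policy. We say that sites *agree* if they select the same set, in which case their pointers coincide at all steps.

The fallback in line 3 protects sites that disagree with the controlling sites. Their replay may often be lost, but they still draw from a block on which they had small regret. This is also the reason for giving all blocks the same length.

## 5 Theoretical Analyses

We begin with the upper bound. Fix an agent $i$ and omit its index from rewards and values. Let $V_h^k$ be its estimate at the start of episode $k$, and let $s_h^k$, $a_h^k$, $y_h^k$ be the state, joint action, and value of $y$ at step $h$ of that episode. For an action $b$ of agent $i$, put
$$Q_h^k(b)=(r_h+P_hV_{h+1}^k)(s_h^k,b,a_h^{-i,k}).$$

Consider Algorithm 2 when all sites agree. Let $Z_h^k(s)$ be the probability that the replay is lost at step $h$ or later, starting from state $s$ and pointer $k$, and set $Z_{H+1}^k=0$. Until the replay is lost its pointer decreases, so $Z_h^k$ is determined by the episodes before $k$. We write $\operatorname{avg}_B$ for the average over $k\in B$.

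We use the following consequence of Theorem 2 of Mao and Başar (2021). Suppose the subroutine runs for $\ell$ rounds with losses in $[0,1]$, and the vector $l_t$ of conditional mean losses is determined before the action is drawn from $\theta_t$. Then, with probability at least $1-p'$,
$$\max_b\sum_{t=1}^{\ell}\big(\langle\theta_t,l_t\rangle-l_t(b)\big)=O\big(\sqrt{A\ell}\,\log(2A\ell/p')\big).$$

**Lemma 1.** With probability at least $1-p$, the following hold for every agent and every complete block $B$ of every pair $(h,s)$:
$$\max_b\ \operatorname{avg}_B Q_h^k(b)\le \operatorname{avg}_B Q_h^k(a_h^{i,k})+\beta/2,\tag{2}$$
$$\big|\operatorname{avg}_B Q_h^k(a_h^{i,k})-\operatorname{avg}_B y_h^k\big|\le\beta/2,\tag{3}$$
$$\operatorname{avg}_B P_hZ_{h+1}^k(s,a_h^k)\le \operatorname{avg}_B Z_{h+1}^k(s_{h+1}^k)+\beta/H.\tag{4}$$

*Proof.* Given the past, the agents draw their actions independently. We may therefore reveal the other agents' actions first, after which agent $i$ has mean loss vector $1-Q_h^k/H$. The bandit bound and the Azuma–Hoeffding inequality for its own draws give (2). Both (3) and (4) follow from the Azuma–Hoeffding inequality for the transitions, because $V_{h+1}^k$ and $Z_{h+1}^k$ are determined before episode $k$. For large $c_0$, each statement fails with probability at most $e^{-3\iota}$. A union bound over at most $3NSHK$ statements finishes the proof. ∎

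**Lemma 2.** Suppose that (2)–(4) hold and that all sites agree. Then the replay is lost with probability at most $\beta+HS\ell/K$, and every agent's gap is at most $3H\beta+H^2S\ell/K$.

*Proof.* At step $h$, at most $S\ell$ episodes belong to first blocks. For any other episode, $Z_h^k(s_h^k)$ equals the left side of (4) for the preceding block. Each complete block is the preceding block of at most $\ell$ episodes. Hence
$$\sum_{k=1}^KZ_h^k(s_h^k)\le S\ell+K\beta/H+\sum_{k=1}^KZ_{h+1}^k(s_{h+1}^k).$$
Iterating over $h$ and dividing by $K$ proves the first claim.

Let $J_h^k(s)$ be the agent's expected remaining reward under the replay, starting from state $s$ and pointer $k$. Let $J_h^{\dagger,k}(s)$ be the most it can obtain by deviating when it is told the current pointer before each new draw. We show by backward induction that
$$J_h^{\dagger,k}\le V_h^k\le J_h^k+2(H-h+1)\beta+HZ_h^k.\tag{5}$$
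This is clear for $h=H+1$. It is also clear if no block of $(h,s)$ was completed before $k$, since then $V_h^k(s)=H-h+1$ and $Z_h^k(s)=1$.

Otherwise let $B$ be the last such block, and let $k'$ range over $B$. The induction hypothesis, (2), and (3) give
$$J_h^{\dagger,k}(s)\le\max_b\ \operatorname{avg}_BQ_h^{k'}(b)\le \operatorname{avg}_B y_h^{k'}+\beta.$$
Also $J_h^{\dagger,k}(s)\le H-h+1$, so the first inequality in (5) holds. By (3),
$$V_h^k(s)-J_h^k(s)\le\tfrac32\beta+\operatorname{avg}_BP_h\big(V_{h+1}^{k'}-J_{h+1}^{k'}\big)(s,a_h^{k'}).$$
The induction hypothesis now gives the second inequality. Averaging (5) at $h=1$ over the initial pointer bounds the gap by $2H\beta+H(\beta+HS\ell/K)$. ∎

**Theorem 1.** In every game on $G$, with probability at least $1-p$ over the training, every agent's gap under Algorithm 2 is at most
$$3H\beta+H^2S\ell/K+4HD\delta.$$

*Proof.* Assume (2)–(4). Consider an edge that the random partition cuts with probability $\delta_e\le\delta$. The sets containing both endpoints have total rate $1-\delta_e$, and those containing at least one have total rate $1+\delta_e$. The endpoints therefore agree with probability $(1-\delta_e)/(1+\delta_e)\ge1-2\delta$.

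Fix an agent at a site $v$. With probability at least $1-4D\delta$ over the clocks, the neighborhood of $v$ agrees and the controlling sites agree among themselves. The other outcomes contribute at most $4HD\delta$ to the gain from any deviation. We condition on clocks for which both agreements hold.

Suppose first that $v$ is a controlling site. Its neighborhood then contains all controlling sites. Whatever the agent does, its observations and rewards have the same law as when all sites agree, and Lemma 2 applies.

Suppose next that $v$ is not a controlling site. The agent's actions then affect neither the states nor the actions of others. Condition on the agent's private randomness and on everything drawn up to the arrival at state $s$ at step $h$. If $(h,s)$ has a complete block, the neighborhood of $v$ repeats a fresh uniform episode from some complete block $B$. The transition term in $Q_h^k(b)$ does not depend on $b$. By (2), the deviation thus gains at most $\beta/2$ in expectation at this step.

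It remains to consider pairs $(h,s)$ with no complete block. The state sequence has the same law as when all sites agree, and in that case the replay is lost on reaching such a pair. By Lemma 2, the total gain is at most $H\beta/2+H(\beta+HS\ell/K)$. ∎

Choosing $\ell=\widetilde\Theta(H^4A/\epsilon^2)$ and $K=\lceil2H^2S\ell/\epsilon\rceil$ gives the sample complexity.

**Corollary 1.** For $\epsilon\in(0,1]$, Algorithms 1 and 2 produce an $(\epsilon+4HD\delta)$-CCE with probability at least $1-p$ after $\widetilde O(H^6SA/\epsilon^3)$ episodes. The dependence on $N$ is polylogarithmic.

**Remark 1.** If the transitions do not depend on the actions, the first case of the proof applies to every agent and to any common-seed policy. The algorithm of Mao and Başar can then be used unchanged with the locally selected seed, and it retains its $\widetilde O(H^6SA/\epsilon^2)$ bound.

We now turn to the lower bound. The plan is to build a game in which neighboring sites must behave almost identically. With too few shared seeds they can do so only by behaving almost deterministically, and a deterministic equilibrium is hard to find.

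A *weighting* consists of a nonempty set $U$ of sites, a positive probability vector $w$ on $U$, and weights $\pi_{uv}=\pi_{vu}\ge0$ on the edges inside $U$, such that $\sum_u\pi_{uv}\le w_v$ for all $v\in U$. Sums over $uv$ count each edge once, so $\sum_{uv}\pi_{uv}\le1/2$.

**Definition 4** (Rigidity). A weighting is *$(\kappa,\zeta)$-rigid* if the following holds for all random variables $x_v\in[-1,1]$, each a function of the seeds read at $v$:
$$\sum_{uv}\pi_{uv}\,\mathbb E|x_u-x_v|\le2\kappa\quad\Longrightarrow\quad\sum_vw_v\,\mathbb E|x_v-\mu|\le\zeta,\qquad\text{where }\mu=\sum_vw_v\,\mathbb Ex_v.$$

Theorem 3 in Section 6 provides, for every $\zeta$, a rigid weighting with $\kappa=c_\zeta\delta/\log(3n)$.

Fix a $(\kappa,\zeta)$-rigid weighting with $\kappa,\zeta\le1/2$. Let $\Phi:[-1,1]^d\to[-1,1]^d$ be a map such that each $\Phi_j$ is $\Lambda$-Lipschitz in the $j$-th coordinate. We define a one-step game $\Gamma(\Phi)$ on $G$.

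Each site $v\in U$ holds $d$ groups of
$$q=\lceil4(1+\Lambda)/(\zeta\kappa^2)\rceil$$
agents, each with actions $\pm1$. Let $x_{v,j}$ be the average action of group $j$ at $v$, and let $x_v=(x_{v,1},\dots,x_{v,d})$. Define
$$\psi(t)=\max\{-1,\min\{1,t/\kappa\}\},\qquad g_{v,j}(x)=\frac1{w_v}\sum_u\pi_{uv}\,\psi(x_{u,j}-x_{v,j})+\kappa\,\Phi_j(x_v).$$
An agent of group $(v,j)$ that plays $a^i$ receives $\tfrac12+\tfrac14a^ig_{v,j}(x)\in[0,1]$. Any further agents have constant rewards and affect nobody. The first term of $g$ pulls a group toward its neighbors, and the much weaker second term carries the hard problem.

**Lemma 3.** Let a $\mathcal C$-policy be a $(\zeta\kappa/8)$-CCE of $\Gamma(\Phi)$. Draw $v\sim w$ independently of the seeds, and put $X=x_v$ and $\mu=\mathbb EX$. Then, for every $j\in[d]$ and $z\in[-1,1]$,
$$\mathbb E|X_j-\mu_j|\le\zeta\qquad\text{and}\qquad\mathbb E\big[(z-X_j)\Phi_j(X)\big]\le\zeta.\tag{6}$$

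*Proof.* If one agent in group $(v,j)$ changes its action, $x_{v,j}$ moves by at most $2/q$. Hence $g_{v,j}$ moves by at most $2(1+\Lambda)/(q\kappa)\le\zeta\kappa/2$. The CCE inequality for the constant deviation $b\in\{\pm1\}$ therefore gives
$$\mathbb E\big[(b-a^i)g_{v,j}(x)\big]\le\zeta\kappa.$$
Averaging over the group and mixing the two values of $b$, we get $\mathbb E[(z-x_{v,j})g_{v,j}(x)]\le\zeta\kappa$ for all $z\in[-1,1]$.

Multiply by $w_v$ and sum over $v$. Since $\psi$ is odd, $z$ cancels from the two terms of each edge, leaving
$$\sum_{uv}\pi_{uv}\,\mathbb E\big[(x_{u,j}-x_{v,j})\,\psi(x_{u,j}-x_{v,j})\big]+\kappa\,\mathbb E\big[(z-X_j)\Phi_j(X)\big]\le\zeta\kappa.\tag{7}$$
The sum over edges is nonnegative, which proves the second claim.

For the first claim, take $z=0$ in (7) and use $t\psi(t)\ge|t|-\kappa$. This gives
$$\sum_{uv}\pi_{uv}\,\mathbb E|x_{u,j}-x_{v,j}|\le\kappa/2+\kappa+\zeta\kappa\le2\kappa.$$
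In a one-step game, $x_{v,j}$ is a function of the seeds read at $v$, so rigidity applies. ∎

We need two published hardness results. Let $\langle x,y\rangle=\frac1d\sum_jx_jy_j$, and let $\|\cdot\|$ be the associated norm.

**Fact 1** (Rubinstein, 2016, Section 4, building on Hirsch et al., 1989, and Babichenko, 2016). There are absolute constants $\Lambda\ge1$ and $\epsilon_0>0$ with the following property. Suppose a randomized algorithm, given oracle access to any $\Lambda$-Lipschitz map $f:[-1,1]^d\to[-1,1]^d$, finds with probability at least $2/3$ a point with $\|f(x)-x\|\le\epsilon_0$. Then it makes $2^{\Omega(d)}$ queries in the worst case.

**Fact 2** (Rubinstein, 2018). For some absolute constant $\epsilon_1>0$, it is PPAD-hard to find an $\epsilon_1$-Nash equilibrium of a polymatrix game with two actions per player and payoffs in $[0,1]$.

**Theorem 2.** There are absolute constants $c,C>0$ such that the following holds for every $(G,\mathcal C)$ with $\delta>0$. Let $\epsilon=c\delta/\log(3n)$, and consider one-step games on $G$ with $L\ge C/\epsilon^2$ agents per site and two actions per agent.

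(a) Any algorithm that outputs, with probability at least $2/3$, a $\mathcal C$-policy that is an $\epsilon$-CCE needs $n^{-1}2^{\Omega(\epsilon^2L)}$ episodes in the worst case. This holds even if the algorithm chooses all actions and observes all rewards during training.

(b) For fixed $(G,\mathcal C)$, with the rewards given as circuits, computing a polynomial-time sampler for such a policy is PPAD-hard under randomized reductions.

*Proof.* Let $\zeta$ be a small absolute constant. Take the rigid weighting from Theorem 3 and set $\epsilon=\zeta\kappa/8$. Then $q=O(1/\epsilon^2)$.

(a) Let $d=\lfloor L/q\rfloor$, let $f$ be as in Fact 1, and put $\Phi(x)=(f(x)-x)/2$. This map is $\Lambda$-Lipschitz in $\|\cdot\|$, so each $\Phi_j$ is $\Lambda$-Lipschitz in each coordinate. An episode of $\Gamma(\Phi)$ can be simulated with at most $n$ queries, namely the values $f(x_v)$ for $v\in U$.

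The vector $\mu$ of Lemma 3 is determined by the output policy and costs no further queries. If the output is an $\epsilon$-CCE, the first inequality in (6) gives $\mathbb E\|X-\mu\|^2\le2\zeta$. The second, with $z=f_j(\mu)$ and averaged over $j$, gives $\mathbb E\langle f(\mu)-X,\Phi(X)\rangle\le\zeta$. Since $\|\Phi(X)\|\le1$ and $\|f(\mu)-\mu\|\le2$,
$$\tfrac12\|f(\mu)-\mu\|^2=\langle f(\mu)-\mu,\Phi(\mu)\rangle\le\zeta+(1+2\Lambda)\,\mathbb E\|X-\mu\|\le\zeta+(1+2\Lambda)\sqrt{2\zeta}.$$
For small $\zeta$ this implies $\|f(\mu)-\mu\|\le\epsilon_0$. By Fact 1, the number $K$ of episodes satisfies $nK\ge2^{\Omega(d)}$.

(b) Take a $d$-player game as in Fact 2, label its actions $\pm1$, and identify a mixed strategy with its mean. Let $\Phi_j(x)$ be player $j$'s payoff from $+1$ minus its payoff from $-1$ against the profile $x$. This function is affine and does not depend on $x_j$. It takes values in $[-1,1]$, so the absolute values of its coefficients sum to at most one. The game $\Gamma(\Phi)$ can be written down in polynomial time, because the weighting and $\kappa$ are fixed and can be taken rational.

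Player $j$'s gain from a best response at $\mu$ is $\frac12\max_z(z-\mu_j)\Phi_j(\mu)$. By (6), this is at most $\frac12(\zeta+\zeta+2\zeta)=2\zeta$. With $O(\log d)$ samples we can estimate every coordinate of $\mu$ within $\zeta$, with high probability. The estimate is a $4\zeta$-Nash equilibrium, and we choose $\zeta\le\epsilon_1/4$. ∎

A one-step game can be extended to horizon $H$ by adding steps with zero reward. Corollary 1 and Theorem 2 thus give the characterization.

**Corollary 2.** For every network and every seed pattern,
$$\frac{c\,\delta}{\log(3n)}\ \le\ \epsilon^\star\ \le\ 4HD\,\delta.$$
In particular, if $G$ is connected, then $\epsilon^\star=0$ if and only if some seed reaches every site.

We finish this section by letting *every* set of at most $m\ge2$ sites have a seed. An *expander* is a graph in which each set $F$ has $\Omega(\min\{|F|,n-|F|\})$ outgoing edges.

**Corollary 3.** With $H$ and $D$ treated as constants, the following bounds hold.

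| Network | Lower bound on $\epsilon^\star$ | Upper bound on $\epsilon^\star$ |
|---|---|---|
| $\nu$-dimensional cubic grid, $n\ge2m$ | $\Omega(m^{-1/\nu}/\log m)$ | $O(m^{-1/\nu})$ |
| Complete binary tree, $n\ge2m$ | $\Omega(1/\log^2m)$ | $O(1/\log m)$ |
| Expander, $m=(1-\eta)n$, $0<\eta\le\frac12$ | $\Omega(\eta/\log(1/\eta))$ | $O(\eta)$ |

*Proof.* For the upper bounds we exhibit random partitions. On the grid, use randomly shifted cubes of side $\lfloor m^{1/\nu}\rfloor$. On the tree, cut every $\lfloor\log_2m\rfloor$-th level, with a random offset. On the expander, make $\eta n$ random sites into singletons and put the rest in one part.

For the first two lower bounds, take a connected subgraph with at least $2m$ sites and diameter $R$. Under any admissible partition, two independent uniform sites of the subgraph lie in different parts with probability at least $1/2$. A union bound along a shortest path shows that the subgraph has defect at least $1/(2R)$. We can choose a subgraph with $O(m)$ sites, with $R=O(m^{1/\nu})$ in the grid and $R=O(\log m)$ in the tree. Apply Theorem 2 to it.

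For the expander, use the weighting of Remark 2 below in the proof of Theorem 2. ∎

Thus a tree needs audiences of size $2^{\Omega(1/\sqrt\epsilon)}$. On an expander, a constant accuracy remains out of reach even if every set of $99\%$ of the sites has its own seed.

## 6 Rigidity of Locally Shared Randomness

This section proves the statement that was deferred in Section 5. It involves only the network and the seeds.

**Theorem 3.** For every $\zeta\in(0,1/2]$ there is $c_\zeta\in(0,1/2]$ such that every $(G,\mathcal C)$ with $\delta>0$ has a $(\kappa,\zeta)$-rigid weighting with $\kappa=c_\zeta\delta/\log(3n)$.

Given a weighting and $F\subseteq U$, let $\partial F$ be the total weight of the edges between $F$ and $U\setminus F$. The proof uses two expansion conditions:
$$\partial F\ge\lambda_1w(F)\quad\text{whenever }F\text{ is contained in an audience},\tag{8}$$
$$\partial F\ge\lambda_2w(F)\quad\text{whenever }w(F)\le w(U)/2.\tag{9}$$
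The first forces each $x_v$ to be close to its mean. The second forces the means to be close to one another.

*Proof of Theorem 3.* Lemma 4 below gives a weighting with $\lambda_1=\delta/8$ and $\lambda_2=\delta/(8\log_2(3n))$. By (1), we have $\log(1/\kappa)\le\log(1/c_\zeta)+2\log(3n)$. The bound in Lemma 5 is therefore $O(c_\zeta\log(1/c_\zeta))$, with an absolute implied constant. It is at most $\zeta$ once $c_\zeta$ is small enough. ∎

It remains to prove the two lemmas.

**Lemma 4.** If $\delta>0$, some weighting satisfies (8) and (9) with $\lambda_1=\delta/8$ and $\lambda_2=\delta/(8\log_2(3n))$.

*Proof.* By the minimax theorem, there is a probability vector $\pi$ on the edges of $G$ such that every admissible partition cuts weight at least $\delta$. Put $w_v=1/n+\sum_u\pi_{uv}$, so that the total weight of the sites is $3$.

Start with a single piece containing all sites, and apply the following operations as long as possible. Boundaries are computed inside the current piece $U$.

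1. If $F\subseteq U$ violates (8), remove $F$ from $U$ and make it a final part. The case $F=U$ is allowed.
2. If $F\subseteq U$ violates (9), replace $U$ by the two pieces $F$ and $U\setminus F$.

The process terminates, since each operation removes sites or splits a piece. The final parts are disjoint, so operations of the first kind cut total weight at most $3\lambda_1$.

For an operation of the second kind, charge $\lambda_2w_v$ to each $v\in F$. Whenever $v$ is charged, the weight of its piece falls by at least half, and that weight is never below $1/n$. These operations therefore cut total weight at most $3\lambda_2\log_2(3n)$.

Altogether we cut weight at most $3\delta/4$. If no nonempty piece remained, the final parts would form an admissible partition cutting less than $\delta$, which is impossible. So a nonempty piece $U$ remains, and it satisfies both conditions. Restrict $w$ and $\pi$ to $U$ and divide both by $w(U)$. ∎

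**Lemma 5.** Let a weighting satisfy (8) and (9), and let $\kappa\in(0,1)$. Let $x_v$ and $\mu$ be as in Definition 4, with $\sum_{uv}\pi_{uv}\mathbb E|x_u-x_v|\le2\kappa$. Then
$$\sum_vw_v\,\mathbb E|x_v-\mu|\le\frac{4\kappa}{\lambda_1}\big(2\log(1/\kappa)+1\big)+\frac{4\kappa}{\lambda_2}.$$

*Proof.* Integrating (8) over level sets shows that every function $\varphi\ge0$ supported in an audience satisfies
$$\lambda_1\sum_vw_v\varphi_v\le\sum_{uv}\pi_{uv}|\varphi_u-\varphi_v|.\tag{10}$$
Likewise, by (9), every real function $\varphi$ with $w$-median $M$ satisfies
$$\lambda_2\sum_vw_v|\varphi_v-M|\le\sum_{uv}\pi_{uv}|\varphi_u-\varphi_v|.\tag{11}$$

Fix $t\in[-1,1]$ and put $Y_v=\mathbf 1\{x_v>t\}$. List the seeds as $\omega_1,\omega_2,\dots$, and define the conditional mutual informations
$$I_v(j)=I(Y_v;\omega_j\mid\omega_{<j}),\qquad I_{uv}(j)=I(Y_u,Y_v;\omega_j\mid\omega_{<j}).$$
Write $\operatorname{Ent}$ for entropy in nats. By the chain rule, these quantities sum over $j$ to $\operatorname{Ent}(Y_v)$ and $\operatorname{Ent}(Y_u,Y_v)$, respectively. Since $I_{uv}(j)\ge\max\{I_u(j),I_v(j)\}$,
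$$\sum_j|I_u(j)-I_v(j)|\le2\operatorname{Ent}(Y_u,Y_v)-\operatorname{Ent}(Y_u)-\operatorname{Ent}(Y_v)\le2\operatorname{Ent}(Y_u\oplus Y_v).$$

If site $v$ does not read $\omega_j$, then $\omega_j$ is independent of $(Y_v,\omega_{<j})$, and so $I_v(j)=0$. Thus $v\mapsto I_v(j)$ is supported in an audience. Applying (10) to this function and summing over $j$ gives
$$\lambda_1\sum_vw_v\operatorname{Ent}(Y_v)\le2\sum_{uv}\pi_{uv}\operatorname{Ent}(Y_u\oplus Y_v).\tag{12}$$

The entropy of a bit with mean $\alpha$ is at least $\min\{\alpha,1-\alpha\}$. It is at most $\alpha\log(1/\kappa)+\kappa$, because the maximum over $\alpha$ of the entropy minus $\alpha\log(1/\kappa)$ is $\log(1+\kappa)$. Moreover, if $m_v$ is a median of $x_v$, then
$$\int_{-1}^1\min\{\mathbb P(Y_v=0),\mathbb P(Y_v=1)\}\,dt=\mathbb E|x_v-m_v|,\qquad\int_{-1}^1\mathbb P(Y_u\ne Y_v)\,dt=\mathbb E|x_u-x_v|.$$
Integrating (12) over $t$, and using $\sum_{uv}\pi_{uv}\le1/2$, we obtain
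$$\lambda_1\sum_vw_v\,\mathbb E|x_v-m_v|\le4\kappa\log(1/\kappa)+2\kappa.$$
Since $\mathbb E|x_v-\mathbb Ex_v|\le2\,\mathbb E|x_v-m_v|$, the first term of the claimed bound controls $\sum_vw_v\mathbb E|x_v-\mathbb Ex_v|$.

Finally, apply (11) to $\varphi_v=\mathbb Ex_v$. Its right side is at most $2\kappa$. Replacing the median by the mean $\mu$ loses at most a factor of two, so $\sum_vw_v|\mathbb Ex_v-\mu|\le4\kappa/\lambda_2$. The triangle inequality completes the proof. ∎

**Remark 2.** Lemma 4 is not needed on a bounded-degree expander whose audiences have at most $(1-\eta)n$ sites. The uniform weighting $w_v=1/n$, $\pi_{uv}=1/(Dn)$ has $\lambda_1=\Omega(\eta)$ and $\lambda_2=\Omega(1)$. By Lemma 5, for fixed $\zeta$ it is $(\kappa,\zeta)$-rigid with $\kappa=\Omega(\eta/\log(1/\eta))$, independently of $n$.

## 7 Concluding Remarks

We have determined how much of V-learning's common seed is needed. On any network, local seeds can replace it at an error proportional to the defect, and no algorithm with polynomial sample complexity improves on that error by more than a factor $O(HD\log n)$.

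Three gaps remain. We do not know whether the factors $H$, $D$, and $\log n$ are necessary. With controlled transitions, our algorithm uses a factor $1/\epsilon$ more episodes than V-learning with a common seed. Finally, the lower bound uses many agents per site, and so it does not characterize the networks on which the problem is hard with one agent at each site.

## References

- I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, and B. H. Zhang. Normal-form correlation in Markov games. arXiv:2610.03621, 2026.
- Y. Babichenko. Query complexity of approximate Nash equilibria. *Journal of the ACM*, 63(4), 2016.
- Y. Bai, C. Jin, and T. Yu. Near-optimal reinforcement learning with self-play. *NeurIPS*, 2020.
- L. Brice, T. A. Henzinger, and K. S. Thejaswini. Dicey games: Shared sources of randomness in distributed systems. arXiv:2601.18303, 2026.
- C. Daskalakis, N. Golowich, and K. Zhang. The complexity of Markov equilibrium in stochastic games. *COLT*, 2023.
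- Z. Dvořák. Sublinear separators, fragility and subexponential expansion. *European Journal of Combinatorics*, 52, 2016.
- D. J. Foster, N. Golowich, and S. M. Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. *ICML*, 2023.
- M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5(4), 1989.
- T. Holenstein. Parallel repetition: Simplifications and the no-signaling case. *STOC*, 2007.
- T. Hutchcroft, O. Rospuskova, and O. Tamuz. Local coordination and the geometry of social networks. arXiv:2602.12571, 2026.
- C. Jin, Q. Liu, Y. Wang, and T. Yu. V-learning: A simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555, 2021.
- R. Kannan, S. Vempala, and A. Vetta. On clusterings: Good, bad and spectral. *Journal of the ACM*, 51(3), 2004.
- J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *Journal of the ACM*, 49(5), 2002.
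- W. Mao and T. Başar. Provably efficient reinforcement learning in decentralized general-sum Markov games. arXiv:2110.05682, 2021.
- W. Mao, L. F. Yang, K. Zhang, and T. Başar. On improving model-free algorithms for decentralized multi-agent reinforcement learning. *ICML*, 2022.
- A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016.
- A. Rubinstein. Inapproximability of Nash equilibrium. *SIAM Journal on Computing*, 47(3), 2018.
- Z. Song, S. Mei, and Y. Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? arXiv:2110.04184, 2021.
- B. Steudel and N. Ay. Information-theoretic inference of common ancestors. *Entropy*, 17(4), 2015.
- Y. Tian, Y. Wang, T. Yu, and S. Sra. Online learning in unknown Markov games. *ICML*, 2021.
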